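# Locally Optimal Learning for Structured Elliptical Losses: A Sharp Threshold at the Average Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse graph allows a Gaussian Markov random field on $n$ variables to be fitted from $m\ll n$ samples. We ask whether this saving survives when the Gaussian loss is replaced by Tyler's robust loss. For the global optimum it does not: on every connected graph, the loss is unbounded below when $m<n$.

We show that a local minimum recovers the saving, and we find the sample size at which this minimum appears. On large chordal graphs with bounded degree and condition number, the threshold is the average degree plus one. Above it, the standard reweighting algorithm converges to a strict local minimum whose divergence from a Gaussian oracle does not grow with $n$. Below it, the loss has no local minimum anywhere and the iterates degenerate. For bandwidth $k$, exactly $2k+2$ samples are needed, twice the Gaussian requirement. The average degree also governs the multivariate $t$ loss. Without chordality, $O(\log n)$ samples suffice for the algorithm to attain the parametric error rate.

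## 1 Introduction

Models of many correlated quantities are often fitted from scarce, heavy tailed data. The usual response to scarcity is to impose a graph on the inverse covariance matrix. The usual response to heavy tails is a robust loss. Wald, Noy, Wiesel and Elidan [18] combined the two, and proved that with infinite data every stationary point of the resulting non-convex problem is globally optimal. In their experiments, structure is especially helpful when samples are few, which is the regime their theorem does not address.

This raises a simple question: *how few samples does their algorithm need, and what does it find when samples are that few?*

For Tyler's loss, it cannot be finding a global optimum. We will see that a single observation drives the loss to $-\infty$ on any connected graph with more vertices than samples. The relevant question is therefore when a useful *local* minimum exists. For a large chordal graph with average degree $d$, on which the Gaussian estimator exists, the answer is

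$$m>d+1. \tag{1}$$

Equivalently, the data matrix must have more entries than the inverse covariance has permitted non-zero entries. For a chain, four samples suffice and three do not, whereas a global optimum needs at least $n$.

Both sides of the threshold come from one identity. We rewrite the loss as a function of the $m$ sample weights. Its expectation extends to the cone of positive definite $m\times m$ matrices, where its Laplacian is a constant proportional to $m-1-d$. A positive constant creates a local minimum at the correct weights. A negative constant forbids local minima everywhere.

## 2 Formal setting

We observe $z_i=\nu_i g_i\in\mathbb R^n$ for $i=1,\dots,m$, with $m\ge2$. The $g_i\sim\mathcal N(0,\Sigma)$ are independent and the textures $\nu_i>0$ are arbitrary. Let $G$ be a graph on $\{1,\dots,n\}$ with average degree $d$. Let $\mathcal G$ be the set of positive definite matrices whose off-diagonal entries vanish outside $G$. The Gaussian and robust problems are

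$$(GMRF)\qquad \mathrm{GM}(S)=\arg\min_{\Gamma\in\mathcal G}\ \operatorname{tr}(S\Gamma)-\log\det\Gamma,$$

$$(RMRF)\qquad \min_{\Gamma\in\mathcal G}\ \mathcal L(\Gamma)=\frac nm\sum_{i=1}^m\log(z_i^\top\Gamma z_i)-\log\det\Gamma .$$

The loss $\mathcal L$ is scale invariant, so strictness of minima is understood up to scale. The minimization majorization algorithm of [18] is

$$(MM)\qquad \Gamma_0=I,\qquad \Gamma_{t+1}=\mathrm{GM}\Big(\frac nm\sum_{i=1}^m\frac{z_iz_i^\top}{z_i^\top\Gamma_tz_i}\Big).$$

We say that MM *collapses* if the condition number of $\Gamma_t$ tends to infinity. Textures do not affect MM and change $\mathcal L$ only by a constant, so we may work with the $g_i$. Let $Z$ be the $m\times n$ matrix with rows $g_i^\top$, and $Z_B$ its submatrix with columns in $B$.

**Definition 1** *The oracle $\Gamma^\circ=\mathrm{GM}(Z^\top Z/m)$ is the Gaussian estimator that knows the textures. Matrices are compared by*
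$$\mathsf D(\Gamma,\Gamma')=\operatorname{tr}(\Gamma^{-1}\Gamma')+\operatorname{tr}(\Gamma'^{-1}\Gamma)-2n,$$
*which is twice the sum of the two Gaussian Kullback–Leibler divergences.*

**Definition 2** *$G$ is chordal if its vertices can be ordered so that the earlier neighbors $\mathrm{pa}(v)$ of each $v$ form a clique. Put $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ and $k_v=|\mathrm{pa}(v)|$, so that $\sum_vk_v=nd/2$. The clique number is $\omega=1+\max_vk_v$.*

For chordal $G$, the oracle exists almost surely if $m\ge\omega$, and otherwise it does not exist. Moreover [4, 11],

$$\det \mathrm{GM}(S)^{-1}=\prod_v\frac{\det S_{\mathrm{fa}(v),\mathrm{fa}(v)}}{\det S_{\mathrm{pa}(v),\mathrm{pa}(v)}}. \tag{2}$$

For vectors, $|\cdot|$ is the Euclidean norm, $\bar x$ is the mean of the entries, and $\exp$ and $\log$ act entrywise. The operator norm is $\|\cdot\|$, and $P=I-\mathbf 1\mathbf 1^\top/m$. Constants $c,C$ may change from line to line and are absolute unless stated otherwise.

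**Failure of global optimality** The following observation explains why we study local minima.

**Proposition 1** *If $G$ is connected and $m<n$, then $\inf_{\mathcal G}\mathcal L=-\infty$ almost surely.*

**Proof** Define $K\succeq0$ by $a^\top Ka=\sum(a_u/z_{1u}-a_v/z_{1v})^2$, where the sum is over edges $\{u,v\}$. Its kernel is spanned by $z_1$, and $I+\lambda K\in\mathcal G$ for $\lambda>0$. As $\lambda\to\infty$,
$$\mathcal L(I+\lambda K)\le\Big(\frac{n(m-1)}m-(n-1)\Big)\log\lambda+O(1)=\Big(1-\frac nm\Big)\log\lambda+O(1).\qquad∎$$

## 3 Related work

*Unstructured elliptical losses:* Tyler's estimator exists and is unique up to scale for $m>n$ generic samples [16]. Its finite sample analysis [7, 19] also requires $m>n$. Rewriting the loss in terms of sample weights is a known device in that setting [19].

*Robust graphical models:* The closest work is [18], which concerns the population loss. Vogel and Tyler [17] give asymptotics in fixed dimension, and Finegold and Drton [6] give an EM algorithm for a penalized $t$ loss. Zhang, Wiesel and Greco [20] convexify the chordal problem for losses that are convex in the Mahalanobis norm. They note that this excludes Tyler's loss, and that the convergence reported for its banded version [1] lacks a detailed proof. Group symmetry is known to save samples [15], through geodesic convexity, which sparsity constraints generally lack. We know of no earlier threshold for the existence of local minima of (RMRF).

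*Existence of likelihood estimators:* Maximum likelihood thresholds of Gaussian graphical models are well studied [4, 8]. That problem is convex, so its local and global thresholds coincide. Useful local maximizers of unbounded likelihoods are familiar from mixture models [10].

*Tools:* Lemma 3 below is an instance of classical calculus for the Laplace–Beltrami operator on positive definite matrices [9, 13], and we derive it directly. We also use a Gaussian Hölder inequality [5] and two general results on descent methods [2, 12].

## 4 Locally optimal learning for elliptical losses

**Assumption 1** *The matrix $\Gamma^*=\Sigma^{-1}$ belongs to $\mathcal G$ and has condition number at most $\kappa$, and all degrees of $G$ are at most $\Delta$. We write $p=\kappa(\Delta+1)$ and $N=n/p$.*

We first pass from matrices to log-weights $x\in\mathbb R^m$. Suppose the oracle exists, and define
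$$S(x)=\frac1m\sum_ie^{x_i}g_ig_i^\top,\qquad \Gamma(x)=\mathrm{GM}(S(x)),\qquad \Phi(x)=-\frac1n\log\det\Gamma(x)-\bar x .$$
Since $S(x)$ dominates a positive multiple of $S(0)$, the matrix $\Gamma(x)$ exists for every $x$. It is smooth in $x$, by the implicit function theorem applied to the likelihood equations

$$\operatorname{tr}(A\,\Gamma(x)^{-1})=\operatorname{tr}(A\,S(x))\qquad\text{for all }A\in\operatorname{span}\mathcal G. \tag{3}$$

Adding a multiple of $\mathbf 1$ to $x$ rescales $\Gamma(x)$ and leaves $\Phi$ unchanged. Put
$$\xi(\Gamma)_i=\log\frac n{g_i^\top\Gamma g_i},\qquad y_i(x)=\frac{e^{x_i}\,g_i^\top\Gamma(x)g_i}{n},\qquad T(x)=\xi(\Gamma(x))=x-\log y(x).$$
With $x^t=\xi(\Gamma_t)$, MM reads $\Gamma_{t+1}=\Gamma(x^t)$ and $x^{t+1}=T(x^t)$. The centered iterates $Px^t$ follow the map $\tilde T=PT$ on $\mathbf 1^\perp$.

**Lemma 1** *We have $y=\mathbf 1+m\nabla\Phi$ and $\bar y=1$, and*
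$$\Phi(T(x))\le\Phi(x)-\frac1m\sum_i\big(y_i-1-\log y_i\big). \tag{4}$$
*The map $x\mapsto\Gamma(x)$ is a bijection from local minima of $\Phi$ to local minima of $\mathcal L$. It sends minima that are strict on $\mathbf 1^\perp$ to strict minima.*

**Proof** Let $J(\Gamma,x)=\operatorname{tr}(S(x)\Gamma)-\log\det\Gamma-n\bar x$, which is strictly convex in each argument separately. Its minimum over $\Gamma$ is $n+n\Phi(x)$, attained at $\Gamma(x)$. Its minimum over $x$ is $\mathcal L(\Gamma)$ plus a constant, attained at $\xi(\Gamma)$. Differentiating $J$ in $x$ gives the formula for $y$, and shift invariance gives $\bar y=1$. Comparing $J(\Gamma(x),T(x))$ with $J(\Gamma(x),x)$ gives (4).

If $x$ is a local minimum of $\Phi$, then $\xi(\Gamma(x))=x$. For $\Gamma'$ near $\Gamma(x)$,
$$J(\Gamma',\xi(\Gamma'))\ge n+n\Phi(\xi(\Gamma'))\ge n+n\Phi(x)=J(\Gamma(x),x).$$
Equality forces $\Gamma'=\Gamma(\xi(\Gamma'))$ and $\Phi(\xi(\Gamma'))=\Phi(x)$, which gives strictness. The converse follows by exchanging the two arguments of $J$. ∎

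For the rest of this section, $G$ is chordal and $m\ge\omega$. For a positive definite $m\times m$ matrix $W$, let
$$f_v(W)=\log\det(Z_{\mathrm{fa}(v)}^\top WZ_{\mathrm{fa}(v)})-\log\det(Z_{\mathrm{pa}(v)}^\top WZ_{\mathrm{pa}(v)}).$$
By (2),
$$\Phi(x)=\frac1n\sum_vf_v(\operatorname{diag}e^x)-\bar x-\log m.$$
Given $x$, put $\Lambda=\operatorname{diag}e^{x/2}$. Let $\Pi_v$ and $\Pi_v^+$ be the orthogonal projections onto the ranges of $\Lambda Z_{\mathrm{pa}(v)}$ and $\Lambda Z_{\mathrm{fa}(v)}$. Then $\Pi^+_v-\Pi_v=r_vr_v^\top$ for a unit vector $r_v$, and $Y_v=I-\Pi_v-\Pi_v^+$ satisfies

$$\|Y_v\|\le1,\qquad Y_vr_v=0,\qquad \operatorname{tr}Y_v=m-1-2k_v. \tag{5}$$

**Lemma 2** *For symmetric $A$, the function $f(t)=f_v(\Lambda e^{tA}\Lambda)$ satisfies*
$$f'(0)=r_v^\top Ar_v,\qquad f''(0)=r_v^\top AY_vAr_v,\qquad |f'''(0)|\le2\|A\|\,|Ar_v|^2.$$

**Proof** Drop the index $v$, and replace $\Lambda$ by $e^{tA/2}\Lambda$ in the definition of the projections. The two log-determinants have derivatives $\operatorname{tr}(\Pi^+A)$ and $\operatorname{tr}(\Pi A)$, so $f'=r^\top Ar$. Both projections satisfy
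$$\dot\Pi=\tfrac12\big[(I-\Pi)A\Pi+\Pi A(I-\Pi)\big].$$
Thus $\|\dot Y\|\le\|A\|$, and subtracting the two equations gives $\dot r=\frac12YAr$. Hence $f''=r^\top AYAr$ and $f'''=r^\top A(YAY+\dot Y)Ar$. ∎

In particular, $y$ and $H=m\nabla^2\Phi$ are given by

$$y_i=\frac mn\sum_vr_{v,i}^2,\qquad H_{ij}=\frac mn\sum_vr_{v,i}(Y_v)_{ij}\,r_{v,j}. \tag{6}$$

Let $\Psi=\mathbb E\Phi$, a symmetric function of $x$. For $i\ne j$, put $\mu=(x_i+x_j)/2$ and $\sigma_0=|x_i-x_j|/2$. Let $h(\sigma)$ be the value of $\Psi$ when $(x_i,x_j)$ is replaced by $(\mu+\sigma,\mu-\sigma)$. Then $h$ is even, and $|h'''|\le2$ by Lemma 2. Define
$$b_{ij}(x)=h'(\sigma_0)\coth\sigma_0,$$
with the limiting value $h''(0)$ when $\sigma_0=0$.

**Lemma 3** *For every $x$ and $i$,*
$$4\,\partial_i^2\Psi+\sum_{j\ne i}b_{ij}=\frac1n\sum_v\mathbb E\big[(Y_v)_{ii}+r_{v,i}^2\operatorname{tr}Y_v\big]. \tag{7}$$
*Consequently, at every $x$,*
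$$2\sum_i\partial_i^2\Psi+\sum_{i<j}b_{ij}=m-1-d. \tag{8}$$

**Proof** For orthogonal $O$, the matrices $OZ$ and $Z$ have the same law. Hence $F(W)=\frac1n\sum_v\mathbb Ef_v(W)$ depends only on the eigenvalues of $W$.

Take $A=e_ie_j^\top+e_je_i^\top$. The $\{i,j\}$ block of $\Lambda e^{tA}\Lambda$ has determinant $e^{2\mu}$ and trace $2e^\mu\cosh\sigma_0\cosh t$. Its eigenvalues are therefore $e^{\mu\pm\sigma(t)}$, where $\cosh\sigma(t)=\cosh\sigma_0\cosh t$. If $\sigma_0>0$, then $\sigma'(0)=0$ and $\sigma''(0)=\coth\sigma_0$. If $\sigma_0=0$, take $\sigma(t)=t$. In both cases the second derivative of $F(\Lambda e^{tA}\Lambda)$ at zero is $b_{ij}$. By Lemma 2, omitting $v$ inside the expectations,
$$b_{ij}=\frac1n\sum_v\mathbb E\big[r_j^2Y_{ii}+r_i^2Y_{jj}+2r_ir_jY_{ij}\big],\qquad \partial_i^2\Psi=\frac1n\sum_v\mathbb E\big[r_i^2Y_{ii}\big].$$
Summing over $j\ne i$ and using $|r|=1$ and $Yr=0$ gives (7). Summing (7) over $i$ and using (5) gives (8). ∎

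At $x=0$, symmetry and shift invariance force $\nabla\Psi=0$ and $\nabla^2\Psi=aP$ for a scalar $a$. Then $b_{ij}=2a$, and (8) determines $a$.

**Corollary 1** *$\mathbb Ey(0)=\mathbf 1$ and $\mathbb EH(0)=\gamma P$, where*
$$\gamma=\frac{m\,(m-1-d)}{(m-1)(m+2)}.$$

Two more lemmas transfer these facts to the sample and to the algorithm. Their proofs are in the supplementary material. Call $x$ a *second-order point* if $\nabla\Phi(x)=0$ and $\nabla^2\Phi(x)\succeq0$.

**Lemma 4** *Let Assumption 1 hold.*

*(i) If each $\phi_v$ is a bounded function of the columns of $Z$ indexed by $v$ and its neighbors, then*
$$\mathbb E\prod_v|\phi_v|\le\prod_v(\mathbb E|\phi_v|^p)^{1/p},\qquad \operatorname{Var}\Big(\frac1n\sum_v\phi_v\Big)\le\frac1{Nn}\sum_v\operatorname{Var}\phi_v.$$

*(ii) Let $\eta,\delta\in(0,1)$ and $N\ge Cm\eta^{-2}\log\frac m{\eta\delta}$. With probability at least $1-\delta$, all first and second partial derivatives of $\Phi-\Psi$ have absolute value at most $\eta$ on all of $\mathbb R^m$.*

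**Lemma 5** *Let $m\le n$. Almost surely, if $\Phi$ has no second-order point, then MM collapses.*

We can now state the main result.

**Theorem 1** *Let $G$ be chordal with $\omega\le m$, let Assumption 1 hold, and let $\delta\in(0,1)$.*

*(a) Suppose $m>d+1$ and $N\ge Cm/(\delta\gamma^4)$. With probability at least $1-\delta$, MM converges up to scale to a strict local minimum $\hat\Gamma$ of $\mathcal L$, and*
$$\mathsf D(\hat\Gamma,\Gamma^\circ)\le\frac{C\kappa(\Delta+1)}{\delta\gamma^2}.$$
*Each step multiplies the distance from $Px^t$ to its limit by $1-\gamma+O\big(\gamma^{-1}\sqrt{m/(N\delta)}\big)$.*

*(b) Suppose $m\le d+1-s$ for some $s\in(0,1]$, and $N\ge Cm^9s^{-4}\log\frac m{s\delta}$. With probability at least $1-\delta$, $\mathcal L$ has no local minimum in $\mathcal G$, and MM collapses.*

For comparison, the oracle's own expected divergence from $\Gamma^*$ is at least of order $n/m$. Thus when $m\ll n$ the unknown textures cost almost nothing. Yet if $G$ is connected, $\hat\Gamma$ is a local minimum of a loss whose infimum is $-\infty$.

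**Proof** *(a)* At $x=0$ each $r_v$ is uniform on the sphere, up to sign. So $\mathbb Er_{v,i}^4\le3/m^2$ and $\operatorname{Var}r_{v,i}^2\le2/m^2$. Also
$$\sum_{i,j}r_i^2Y_{ij}^2r_j^2\le\sum_{i,j}r_i^4Y_{ij}^2\le\sum_ir_i^4.$$
Equation (6), Corollary 1 and Lemma 4(i) now give
$$\mathbb E|y(0)-\mathbf 1|^2\le\frac{2m}N,\qquad \mathbb E\|H(0)-\gamma P\|_F^2\le\frac{3m}N.$$
For the initial weights,
$$\mathbb E\sum_i\Big(\frac{|g_i|^2}{\operatorname{tr}\Sigma}-1\Big)^2=\frac{2m\operatorname{tr}\Sigma^2}{(\operatorname{tr}\Sigma)^2}\le\frac{2m}N.$$
Put $\varepsilon^2=7m/(N\delta)$. By Markov's inequality, with probability at least $1-\delta$ all three quantities under the expectations are at most $\varepsilon^2$. The hypothesis on $N$ gives $\varepsilon\le c\gamma^2$ with $c$ as small as we wish, and $0<\gamma<1$. In particular $|Px^0|\le2\varepsilon$ and $|\tilde T(0)|\le2\varepsilon$.

Lemma 2 gives $\|H(x)\|\le\|y(x)\|_\infty$ and $|m\nabla^3\Phi(x)[a,a,a]|\le2\|y(x)\|_\infty|a|^3$. Since $H$ is the Jacobian of $y$, Grönwall's inequality gives $\|y(x)\|_\infty\le(1+\varepsilon)e^{|x|}\le2$ for $|x|\le1/8$. On this ball, using polarization for the second bound,
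$$|y(x)-\mathbf 1|\le\varepsilon+2|x|,\qquad \|H(x)-\gamma P\|\le\varepsilon+C|x|.$$
The Jacobian of $T$ is $I-\operatorname{diag}(y)^{-1}H$. Hence, on $\mathbf 1^\perp$,
$$\|\tilde T'(x)-(1-\gamma)I\|\le C(\varepsilon+|x|).$$
On the ball of radius $R=4\varepsilon/\gamma$, the right side is $O(\varepsilon/\gamma)$ and at most $\gamma/2$. Since $2\varepsilon+(1-\gamma/2)R=R$, the map $\tilde T$ is a contraction of this ball into itself. The ball contains $Px^0$, so the iterates converge to a fixed point $\hat x$ at the stated rate.

At $\hat x$ the vector $y$ is constant, hence equal to $\mathbf 1$, and $H(\hat x)\succeq\gamma P/2$. By Lemma 1, $\hat\Gamma=\Gamma(\hat x)$ is a strict local minimum. Finally, by (3) and $\bar y(0)=1$,
$$\mathsf D(\hat\Gamma,\Gamma^\circ)=\operatorname{tr}(\hat\Gamma S(0))+\operatorname{tr}(\Gamma^\circ S(\hat x))-2n=\frac nm\sum_i(e^{\hat x_i}-1)\big(y_i(0)-e^{-\hat x_i}\big).$$
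By Cauchy–Schwarz this is at most $Cn\varepsilon^2/(m\gamma^2)$, which is the claimed bound.

*(b)* Work on the event of Lemma 4(ii) with $\eta=s^2/(49m^4)$, and suppose $x$ is a second-order point. We claim that

$$\partial_i^2\Psi(x)\ge-\eta,\qquad b_{ij}(x)\ge-12\sqrt\eta. \tag{9}$$

The first bound is immediate. For the second, we have $|h'(\sigma_0)|\le2\eta$ and $h''(\sigma_0)\ge-4\eta$. If $\sigma_0\ge\sqrt\eta$, then $\coth\sigma_0\le2/\sqrt\eta$ and $b_{ij}\ge-4\sqrt\eta$. Otherwise $|h'''|\le2$ gives $h''\ge-6\sqrt\eta$ on $[0,\sigma_0]$. Since $h'(0)=0$ and $\sigma_0\coth\sigma_0\le2$, the claim follows.

Substituting (9) into (8) gives
$$-s\ge m-1-d\ge-6m^2\sqrt\eta=-6s/7,$$
a contradiction. So $\Phi$ has no second-order point, and Lemmas 1 and 5 finish the proof. ∎

**The speed of minimization majorization** Wald et al. [18] report that MM needs few iterations. Theorem 1 quantifies this: the limiting contraction factor is
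$$1-\gamma=\frac{2(m-1)+md}{(m-1)(m+2)}.$$
On a long chain it is $7/9$ with four samples, and about $0.04$ with one hundred.

## 5 Special cases and extensions

In this section Assumption 1 holds with $\Delta$ and $\kappa$ fixed, and "with high probability" means with probability tending to one as $n\to\infty$. Theorems 2 and 3 are proved in the supplementary material.

### 5.1 Trees and band graphs

A $k$-tree is a chordal graph with $k_v=\min(v-1,k)$. Examples are trees, where $k=1$, and band graphs with edges $0<|u-v|\le k$. Here $d+1\to2k+1$, so the case $m=2k+1$ lies on the threshold and requires a finer argument.

**Theorem 2** *Fix $k\ge1$ and $m\ge k+1$, and let $G$ be a $k$-tree. With high probability:*

- *if $m\ge2k+2$, MM converges up to scale to a strict local minimum of $\mathcal L$;*
- *if $m\le2k+1$, $\mathcal L$ has no local minimum and MM collapses.*

| Goal | Samples required |
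|---|---|
| Gaussian loss, global minimum [4] | $k+1$ |
| Tyler's loss, local minimum (Theorem 2) | $2k+2$ |
| Tyler's loss, global minimum (Proposition 1) | at least $n$ |

Table 1: Sample requirements on large $k$-trees.

### 5.2 The multivariate $t$ loss

For $\tau>0$ degrees of freedom, let
$$\mathcal L_\tau(\Gamma)=\frac{n+\tau}m\sum_i\log(\tau+z_i^\top\Gamma z_i)-\log\det\Gamma.$$
The proof of Proposition 1 shows that $\mathcal L_\tau$ is unbounded below on a connected graph when $m<(n+\tau)/(1+\tau)$.

**Corollary 2** *Fix $m$ and $\tau$. Let $G$ be chordal with $\omega\le m$, and let $|m-1-d|$ stay bounded away from zero. With high probability, $\mathcal L_\tau$ has a local minimum if and only if $m>d+1$.*

**Proof** Add $\tau\big(\frac1m\sum_i\nu_i^{-2}e^{x_i}-\bar x\big)$ to $J$ in the proof of Lemma 1. Minimizing over $x$ now gives $\mathcal L_\tau$ plus a constant. Minimizing over $\Gamma$, and then over shifts of $x$, gives a constant plus $n$ times
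$$\Phi_\tau(x)=\Phi(x)+\frac\tau n\Big(\log\sum_i\nu_i^{-2}e^{x_i}-\bar x\Big).$$
Each partial minimization is strictly convex, so local minima correspond as before. The first and second derivatives of the added term are $O(1/n)$ uniformly. By Lemma 4(ii), those of $\Phi_\tau-\Psi$ tend to zero uniformly, in probability.

If $m<d+1$, the proof of Theorem 1(b) excludes local minima. If $m>d+1$, then $\Psi$ is uniformly strongly convex on a fixed ball in $\mathbf 1^\perp$ around its critical point $0$, so $\Phi_\tau$ has a local minimum in that ball. ∎

### 5.3 Graphs that are not chordal

Formula (2) is unavailable for lattices and nearest neighbor graphs. MM nevertheless remains accurate far below $m=n$.

**Theorem 3** *There is $C=C(\Delta,\kappa)$ such that the following holds with high probability, for any $G$ and $C\log n\le m\le n$. MM is well defined, every iterate with $t\ge1$ satisfies*
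$$\inf_{c>0}\mathsf D(c\,\Gamma_t,\Gamma^*)\le Cn/m,$$
*and $\mathcal L$ has a local minimum satisfying the same bound. This remains true under additional homogeneous linear constraints satisfied by $\Gamma^*$, such as parameter sharing.*

## 6 Conclusion and future work

On a connected graph, sparsity reduces the number of samples that Tyler's loss needs, but it does so through a local minimum. On chordal graphs this minimum appears when the sample size passes the average degree plus one, and the standard algorithm finds it from the identity.

Several questions remain. We have not shown that the local minimum is unique above the threshold, and the power of $m$ in Theorem 1(b) is surely not optimal. The exact threshold for lattices is open. So is the behavior on graphs with large hubs, where the averaging in Lemma 4 fails.

# Supplementary Material

## A Proof of Lemma 4

**Part (i).** Theorem 1(i) of [5] states the following. If centered jointly Gaussian vectors $X_v$ have joint covariance at most $p$ times its block diagonal, then $\mathbb E\prod F_v(X_v)\le\prod(\mathbb EF_v(X_v)^p)^{1/p}$ for all nonnegative measurable $F_v$.

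Since the rows of $Z$ are independent, it suffices to check the condition for one row. If $a_v\in\mathbb R^n$ is supported on $v$ and its neighbors, then
$$\Big(\sum_va_v\Big)^\top\Sigma\Big(\sum_va_v\Big)\le\|\Sigma\|(\Delta+1)\sum_v|a_v|^2\le p\sum_va_v^\top\Sigma a_v.$$
This proves the first inequality. Apply it to $e^{\lambda(\phi_v-\mathbb E\phi_v)}$. Expanding at $\lambda=0$ gives the variance bound. When $|\phi_v|\le1$, Hoeffding's lemma also gives

$$\Pr\Big(\Big|\frac1n\sum_v(\phi_v-\mathbb E\phi_v)\Big|>t\Big)\le2e^{-Nt^2/2}. \tag{10}$$

**Part (ii), reduction to a bounded set.** For a clique $B$, the Cauchy–Binet formula gives
$$\det\big(Z_B^\top\operatorname{diag}(e^x)Z_B\big)=\sum_{|I|=|B|}e^{x(I)}\det(Z_{I,B})^2,\qquad x(I)=\sum_{i\in I}x_i.$$
Let $\pi_x$ be the probability distribution on sets $I$ proportional to these terms. The partial derivatives of the log-determinant are the cumulants of the indicator vector of $I$ under $\pi_x$. In particular, those of each positive order are bounded, uniformly in $x$ and $Z$.

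Sort the coordinates of $x$, and split them into blocks at gaps larger than $R$. Shrink those gaps to $R$ and shift, obtaining $x'\in[0,mR]^m$. Let $I_0$ index the $|B|$ largest coordinates, and let $\mathcal I$ consist of the sets with as many elements as $I_0$ in every block.

Since $x-x'$ is constant on blocks, $\pi_x$ and $\pi_{x'}$ agree conditionally on $\mathcal I$. A set outside $\mathcal I$ can exchange an element for one in a higher block, so $x(I)\le x(I_0)-R$, and likewise for $x'$. Hence, for all $x$, the total variation distance between $\pi_x$ and $\pi_{x'}$ is at most
$$\theta_B=\min\{1,\ e^{-R}/\min_I\pi_0(I)\}.$$

The law of $\pi_0(I)=\det(Z_{I,B})^2/\det(Z_B^\top Z_B)$ does not depend on $\Sigma$. For $\Sigma=I$, the numerator and denominator are each a product of $|B|$ independent chi-squares with between $1$ and $m$ degrees of freedom. Such a variable $\chi^2$ satisfies $\mathbb E(\chi^2)^{1/4}\le m$ and $\mathbb E(\chi^2)^{-1/4}\le2$. By Cauchy–Schwarz, $\mathbb E\pi_0(I)^{-1/8}\le(2m)^m$. Therefore
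$$\mathbb E\theta_B\le\mathbb E\theta_B^{1/8}\le e^{-R/8}(4m)^m.$$
Choose $R$ to make the right side $\eta\delta/100$.

Passing from $x$ to $x'$ changes a first or second partial derivative of $\Phi$ by at most $\frac3n\sum_v(\theta_{\mathrm{fa}(v)}+\theta_{\mathrm{pa}(v)})$. This is at most $\eta/4$ with probability at least $1-\delta/2$. Its expectation is also at most $\eta/4$, and bounds the corresponding change for $\Psi$.

**Part (ii), a net.** Third derivatives are bounded. So $[0,mR]^m$ has a grid of at most $(Cm^2R/\eta)^m$ points such that rounding to the grid changes the relevant derivatives of $\Phi-\Psi$ by at most $\eta/4$. Apply (10) with $t=\eta/4$ to $r_{v,i}^2$ and $r_{v,i}(Y_v)_{ij}r_{v,j}$ at every grid point. The total failure probability is at most
$$4m^2(Cm^2R/\eta)^me^{-N\eta^2/32}\le\delta/2.$$
The four errors add up to at most $\eta$. ∎

## B Proof of Lemma 5

**The iterates converge or escape.** We use Theorem 3.2 of [2]. Let $\Phi$ be analytic, and suppose a sequence satisfies
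$$\Phi(a_t)-\Phi(a_{t+1})\ge c\,|\nabla\Phi(a_t)|\,|a_{t+1}-a_t|$$
for some $c>0$, with $a_{t+1}=a_t$ whenever the left side vanishes. Then either $a_t$ converges or $|a_t|\to\infty$.

Take $a_t=Px^t$ and put $L=\|\log y(a_t)\|_\infty$. Since $0<y_i\le m$, the decrease in (4) is at least $c\min(L,L^2)$. Also $|\nabla\Phi|\le C\min(1,L)$ and $|a_{t+1}-a_t|\le CL$. These constants depend only on $m$, so the theorem applies.

If $|Px^t|\to\infty$, then $\max_{i,j}g_i^\top\Gamma_tg_i/g_j^\top\Gamma_tg_j\to\infty$, and MM collapses. Otherwise the limit is a fixed point of $\tilde T$, and thus a critical point of $\Phi$. If it is not a second-order point, then $\tilde T'=I-H$ has an eigenvalue larger than one there. It remains to show that convergence to such a point has probability zero.

**The update has invertible Jacobian.** Suppose $T'(x)a=0$, and let dots denote derivatives in direction $a$. Then $g_i^\top\dot\Gamma g_i=0$ for all $i$. Differentiating (3) gives
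$$\operatorname{tr}(A\Gamma^{-1}\dot\Gamma\Gamma^{-1})=-\frac1m\sum_ia_ie^{x_i}g_i^\top Ag_i.$$
Taking $A=\dot\Gamma$ shows that $\dot\Gamma=0$. Taking $A=e_ve_v^\top$ then gives $\sum_ia_ie^{x_i}Z_{iv}^2=0$ for all $v$. As $m\le n$, the matrix $(Z_{iv}^2)$ has rank $m$ almost surely, so $a=0$. Since $T'\mathbf 1=\mathbf 1$, the Jacobian $\tilde T'$ is also invertible everywhere.

Theorem 2 of [12] states that, for a $C^1$ map with everywhere invertible Jacobian, only a null set of initial points converges to fixed points having an eigenvalue of modulus greater than one.

**The initial point avoids this null set.** By (6), $\tilde T$ depends only on the directions of the columns of $Z$. Given these directions, the squared column lengths have a density. The vector $(|g_i|^2)_i$ is their image under a linear map of rank $m$, so it also has a conditional density. Hence so does $Px^0$ on $\mathbf 1^\perp$. ∎

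## C Proof of Theorem 2

We have $d=2k-k(k+1)/n$, so Theorem 1 covers every case except $m=2k+1$. In that case, by Lemmas 1 and 5, it suffices to exclude second-order points $x\in\mathbf 1^\perp$. Constants here may depend on $k,\Delta,\kappa$.

**Second-order points are near the origin.** Let $\ell_j(x)=\mathbb E\log\det(X^\top\operatorname{diag}(e^x)X)$, where $X$ is a standard Gaussian $m\times j$ matrix. Put
$$\Psi_0=\ell_{k+1}-\ell_k-\bar x,\qquad \Omega=\ell_{k+1}+\ell_k-m\bar x.$$
All but $k$ vertices have $k_v=k$, so the derivatives of $\Psi-\Psi_0$ are uniformly $O(1/n)$. These vertices have $\operatorname{tr}Y_v=0$. With $b_{ij}$ now defined from $\Psi_0$, the computation behind (7) gives

$$4\,\partial_i^2\Psi_0+\sum_{j\ne i}b_{ij}=-\partial_i\Omega. \tag{11}$$

The function $\Omega$ is symmetric and shift invariant. By the cumulant formula of Section A, its Hessian is positive definite on $\mathbf 1^\perp$. Hence $|\nabla\Omega(x)|\ge c\min(1,|x|)$ there.

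Apply Lemma 4(ii) with $\eta$ and $\delta$ tending slowly to zero. At any second-order point, the argument for (9) shows that the left side of (11) is at least $-o(1)$ for every $i$. The right sides sum to zero, so $|\nabla\Omega(x)|=o(1)$. Thus, with high probability, every second-order point has $|x|=o(1)$.

**They force an atypically small gradient at the origin.** By (8), the Hessian of $\Psi_0$ vanishes at $0$, as does its gradient. By symmetry, its cubic term on $\mathbf 1^\perp$ is $\alpha\sum_ix_i^3$. If $\alpha$ were zero, the left side of (11) would be $O(|x|^2)$, contradicting the lower bound on $|\nabla\Omega|$. So $\alpha\ne0$, and
$$\nabla^2\Psi_0(x)=6\alpha P\operatorname{diag}(x)P+O(|x|^2).$$
The matrix $P\operatorname{diag}(x)P$ has trace zero and squared Frobenius norm $(1-2/m)|x|^2$. As $m\ge3$, the Hessian $\nabla^2\Psi_0(x)$ has an eigenvalue at most $-c|x|$ for small $x$.

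Let $\zeta=\sup_{|x|\le1}\|\nabla^2(\Phi-\Psi_0)(x)\|$. By Lemma 4(i) and the boundedness of cumulants, each partial derivative of $\Phi-\Psi_0$ of fixed positive order has mean square $O(1/n)$, uniformly in $x$. The Sobolev embedding $H^m\subset L^\infty$ on the unit ball of $\mathbb R^m$ [3] then gives $\mathbb E\zeta^2\le C/n$.

A second-order point near the origin must therefore have $|x|\le C\zeta$. Integrating the Hessian from $x$ to $0$ gives $|\nabla\Phi(0)|\le C\zeta^2$. Since $n\zeta^2$ is bounded in probability, it remains to prove that

$$|V-n/m|\to\infty\ \text{ in probability},\qquad V=\sum_vr_{v,1}^2\ \text{ evaluated at }x=0. \tag{12}$$

**Anti-concentration.** Choose a set $U$ of at least $(n-k)/(\Delta+1)$ pairwise non-adjacent vertices with $k_u=k$. Condition on the columns outside $U$. Since $\Gamma^*\in\mathcal G$, the columns in $U$ become independent, each with a law depending only on its neighbors. Up to a conditionally constant term, $V$ is the sum of the conditionally independent variables
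$$V_u=\sum_{v:\,u\in\mathrm{fa}(v)}r_{v,1}^2,\qquad u\in U.$$

Almost surely, $V_u$ is a non-constant rational function of the column $Z_u$. To see this, let $Z_u$ approach a generic point of the range of $Z_{\mathrm{pa}(u)}$. For each term $v\ne u$, the $k$-element set $\mathrm{fa}(v)\setminus\{u\}$ contains $v$ and so differs from $\mathrm{pa}(u)$. Thus $Z_{\mathrm{fa}(v)}$ keeps full rank, and the term is continuous at that point. The term $v=u$ is discontinuous there, because $r_u$ can be any unit vector in the orthogonal complement of the range. That complement has dimension $k+1\ge2$ and is not orthogonal to $e_1$.

Hence $V_u$ has no atoms, and its conditional characteristic function satisfies $|\varphi_u(t)|<1$ for $t\ne0$. Normalize $\|\Sigma\|=1$. The function $V_u$ has finitely many possible forms. Also $\mathbb E|\varphi_u(t)|^2$ is continuous in the covariance of $u$ and its neighbors, which ranges over a compact set of positive definite matrices. Therefore $\mathbb E|\varphi_u(t)|^2\le\theta(t)<1$, uniformly in $u$ and $n$. Since $p\ge2$, Lemma 4(i) gives
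$$|\mathbb Ee^{\mathrm itV}|\le\mathbb E\prod_{u\in U}|\varphi_u(t)|\le\theta(t)^{|U|/p}\to0\qquad(t\ne0).$$
Esseen's inequality [14] states that
$$\sup_a\Pr(|V-a|\le K)\le CK\int_{|t|\le1/K}|\mathbb Ee^{\mathrm itV}|\,dt.$$
Dominated convergence now proves (12). ∎

## D Proof of Theorem 3

Normalize $\|\Sigma\|=1$. Constants here may depend on $\Delta$ and $\kappa$. Let $\mathcal P$ set to zero the off-diagonal entries outside $G$, and put
$$M_i=\Sigma^{-1/2}\,\mathcal P(g_ig_i^\top-\Sigma)\,\Sigma^{-1/2}.$$

**A good event.** The following hold with high probability.

1. All $g_i^\top\Gamma^*g_i/n$ and $|g_i|^2/\operatorname{tr}\Sigma$ are within $C\sqrt{\log n/n}$ of $1$, and all entries of $S(0)-\Sigma$ are at most $C\sqrt{\log n/m}$ in absolute value.
2. $\|M_i\|\le C\log n$ and $\|M_i\|_F^2\le Cn$ for all $i$.
3. $\sum_{i\ne j}\langle M_i,M_j\rangle^2\le m^2n^{3/2}$ and $|\sum_{i\ne j}\langle M_i,M_j\rangle|\le mn$.

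The first item follows from Bernstein's inequality and a union bound. For the second, use $\|M_i\|\le C(1+\|g_i\|_\infty^2)$ and $\|M_i\|_F^2\le C(n+\|g_i\|_4^4)$, together with Gaussian concentration of the two norms. For the third, $\langle M_i,B\rangle$ is centered with variance at most $C\|B\|_F^2$ for fixed $B$. Hence $\mathbb E\langle M_i,M_j\rangle^2\le Cn$ for $i\ne j$. Distinct unordered pairs are uncorrelated, so Markov's inequality gives both bounds.

**An invariant set of weights.** Let $\eta=\min(\eta_0,n^{1/8}m^{-1/2})$ for a small constant $\eta_0$, and let
$$Q=\{w:\ \bar w=1,\ \|w-\mathbf 1\|_\infty\le\eta\}.$$
For $w\in Q$ put $M_w=\frac1m\sum_iw_iM_i$. By item 1 and Cauchy–Schwarz, the entries of $S(\log w)-\Sigma$ are at most $C(\eta+\sqrt{\log n/m})$ in absolute value. The degree bound then gives $\|M_w\|\le1/4$.

By items 2 and 3, $\|\sum_iM_i\|_F^2\le Cmn$ and
$$\Big\|\sum_i(w_i-1)M_i\Big\|_F^2\le(Cn+mn^{3/4})\,m\eta^2\le Cmn.$$
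Thus $\|M_w\|_F^2\le Cn/m$.

For $A$ supported on $G$, we have $\operatorname{tr}(AS(\log w))=\langle\Sigma^{1/2}A\Sigma^{1/2},I+M_w\rangle$. Since $I+M_w\succ0$, the Gaussian problem has a solution $\Gamma=\Gamma(\log w)$. Let $B=\Sigma^{1/2}\Gamma\Sigma^{1/2}-I$, with eigenvalues $\beta_j>-1$. Equation (3) with $A=\Gamma-\Gamma^*$ gives
$$D:=\mathsf D(\Gamma,\Gamma^*)=\sum_j\frac{\beta_j^2}{1+\beta_j}=-\langle B,M_w\rangle.$$
Separating the eigenvalues at $1$ shows that, for any symmetric $M$,
$$|\langle B,M\rangle|\le\sqrt{2D}\,\|M\|_F+2D\|M\|.$$
With $M=M_w$ this gives $D\le8\|M_w\|_F^2\le Cn/m$.

Next, $g_i^\top(\Gamma-\Gamma^*)g_i=\langle B,I+M_i\rangle$. Taking $M=I+M_i$ gives
$$\Big|\frac{g_i^\top\Gamma g_i}n-1\Big|\le C\Big(\frac1{\sqrt m}+\frac{\log n}m+\sqrt{\frac{\log n}n}\Big)\le\frac\eta{10},$$
provided $n$ and $m/\log n$ are large enough. So one MM step, followed by normalizing the weights to mean one, maps $Q$ into its relative interior.

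**Conclusion.** By item 1 the normalized initial weights lie in $Q$. Hence every iterate with $t\ge1$ obeys the stated bound. Now minimize $\Phi(\log w)$ over the compact set $Q$. By (4) and the invariance of $Q$, a minimizer is a fixed point, so it lies in the relative interior. Lemma 1 turns it into a local minimum of $\mathcal L$, which obeys the same bound.

This argument, including Lemma 1, uses only that $\mathcal G$ is the positive definite part of a linear space that is supported on $G$ and contains $\Gamma^*$. This proves the last assertion of the theorem. ∎
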